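# Universal consistency of semi-independent resampling under arbitrarily informative observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical Sampling Importance Resampling (SIR) filter collapses onto one particle when the likelihood becomes sharp. Lamberti, Petetin, Desbouvries and Septier observed in simulations that semi-independent resampling, which redraws $k$ of the $N$ candidates before each selection, resists this collapse. We prove it for every hidden Markov model with transition densities and a measurable, finite-dimensional observation function. As soon as $k\to\infty$, however slowly, the filter is consistent uniformly in the noise level and in the number of measurements per time step. More generally, a scheme which copies or redraws candidates has this property if and only if the mean overlap of its supports tends to zero. For mixing models the convergence is also uniform in time, and the worst-case mean square error is of order $1/k$, up to a term which vanishes with $N$.

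## I. Introduction and background

Consider a Hidden Markov Chain $\{(x_t,y_t)\}_{t\ge0}$ with initial pdf $p(x_0)$, transition pdfs $f_t(x_t|x_{t-1})$ and likelihoods $g_t(y_t|x_t)$. The filtering problem is to compute the law $\pi_t$ of $x_t$ given $y_{0:t}$. Particle filters (PF) [1], [2] replace $\pi_t$ by the empirical measure $\widehat\pi_t$ of $N$ particles $x_t^i$, and a moment $\Theta_t=\pi_t(\varphi)$ by $\widehat\Theta_t=\widehat\pi_t(\varphi)$.

Throughout, the state space is Polish, $p(x_0)$ and $f_t$ are jointly measurable densities with respect to a $\sigma$-finite measure $\lambda$, and $\varphi$ is measurable with $|\varphi|\le1$. The importance density is $f_t$.

### A. The classical SIR algorithm in informative models

The SIR algorithm moves each particle once, weights the resulting candidates by $g_t$, and resamples $N$ times from this single support. It is consistent for a fixed likelihood, but not uniformly. The standard bounds on its bias and variance are proportional to the second moment of the weights [3, Th. 2.1], which typically grows like $\sigma^{-m}$ for an $m$-dimensional observation with noise level $\sigma$. The required sample size does diverge as the data become more informative [4], [5].

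The known remedies use more than the weights. The PF of [6] is stable as $\sigma\to0$, but needs a linear observation equation and pointwise values of $f_t$. Laplace-based importance sampling [7] needs a smooth posterior which concentrates at a point. Kernel and approximate Bayesian computation (ABC) filters [8], [9] need a bandwidth, and their analysis relies on regularity of the model.

### B. Independent and semi-independent resampling

Independent resampling [10] builds a new support for each selected particle, at the price of $N^2$ draws. Semi-independent resampling (SR) [11] builds each support from the previous one by redrawing $k$ candidates chosen uniformly at random. Its parallel version (NSSR) applies this operation to the first support each time.

It is proved in [11] that the conditional variance of one step decreases with $k$. Robustness to informative observations is reported there on the basis of simulations. It does not follow from the variance comparison, because all these schemes have the same one-step bias as SIR, for which the bound of [3] diverges.

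### C. Scope of the paper

We show that this bias in fact tends to zero uniformly in the sharpness of the likelihood, for every model. Weight degeneracy is thus purely a problem of variance, and we determine exactly which schemes remove it.

The starting point is that a very sharp likelihood selects the candidate nearest to the observation. Averaging over supports then resembles the bagged nearest neighbour estimate [12], [13], which is universally consistent in the sense of Stone [14]. Related static results are [15] for ABC and [16] for nearest neighbour weights. These works treat i.i.d. samples and exact neighbours. Here we must cover all degrees of sharpness at once, with candidates that are not identically distributed, and propagate the error in time without any continuity.

Our main tool is a stability property of normalized weights (Lemma 3). It rests on a covering argument of Besicovitch–Morse type [17], a technique used for nonparametric regression in [18]. The time-uniform bounds use the decomposition of [19].

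Section II states the results, Section III discusses examples, and the proofs are in the Appendices.

## II. Resampling under arbitrarily sharp likelihoods

### A. Schemes and likelihoods

We formalize the common framework of [11]. A *scheme* is a random $N\times N$ array of labels $a(i,j)$, drawn at each time independently of everything else. At time $0$, read $p(x_0)$ for $f_0$.

**Algorithm 1** (one time step).

- **S.** For each $j$ and each label $l$ in column $j$, draw independently $\xi^{j,l}\sim f_t(\cdot|x_{t-1}^j)$. Support $i$ is $(\xi^{j,a(i,j)})_{j=1}^N$.
- **W.** In each support, compute weights proportional to $g_t(y_t|\cdot)$.
- **R.** For each $i$, independently, draw $x_t^i$ from the weighted support $i$.

Let $I,I'$ be independent and uniform on $\{1,\dots,N\}$. The *overlap* of the scheme is
$$\rho=\Pr\big(a(I,j)=a(I',j)\big)\ge 1/N,$$
which we assume does not depend on $j$. SIR has $\rho=1$ and independent resampling has $\rho=1/N$.

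By the Cauchy–Schwarz and Jensen inequalities, a scheme with $n$ distinct labels per column on average has $\rho\ge1/n$. For SR, $n\le k+1$ and $\rho=N^{-2}\sum_{i,i'}(1-k/N)^{|i-i'|}$. For NSSR, two distinct supports other than the first share a given candidate with probability $(1-k/N)^2$. Hence
$$\frac1{k+1}\le\rho^{\rm SR}\le\frac2k,\qquad 0\le\rho^{\rm NSSR}-\Big(1-\frac kN\Big)^2\le\frac3N. \tag{1}$$

Next, let $h_t$ be any measurable map from the state space to $\mathbb R^m$. Fix a norm $|\cdot|$ on $\mathbb R^m$, a constant $\kappa\ge1$, and a function $\tau(K)$ tending to $0$ as $K\to\infty$. Fix also a nonincreasing profile $\gamma:[0,\infty)\to(0,1]$ such that $r^\alpha\gamma(r)$ is nonincreasing on some $[r_0,\infty)$, for some $\alpha>m$.

The class $\mathcal G$ consists of all likelihoods, on any observation space, which as functions of $x$ satisfy $g_t(y|x)\propto L_y(h_t(x))$, where for some centre $c=c(y)$ and width $\sigma=\sigma(y)>0$ (all measurable):

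- **(G1)** the sets $\{z\in\mathbb R^m: L_y(z)>\ell\}$ are convex;
- **(G2)** $\gamma(\kappa|z-c|/\sigma)\le L_y(z)\le\gamma(|z-c|/\sigma)$ for all $z$;
- **(G3)** $\Pr(|c(y)-h_t(x)|\ge K\sigma(y)\mid x)\le\tau(K)$ for all $x$ and $K$.

There is no restriction on $\sigma$. The two usual sources of sharpness are covered.

*Small noise.* Take $y=h_t(x)+\sigma v$, where $v$ has a density proportional to $\gamma(|v|)$, for instance Gaussian, Laplace or Student. One class contains all $\sigma>0$. With $\gamma(r)=e^{-r^2/2}$, it can contain all Gaussian noises whose covariance has condition number at most $\kappa^2$.

*Many measurements.* Let $y$ consist of $n$ draws from an exponential family with natural parameter $h_t(x)$, whose cumulant function has Hessian between $b\,\mathbf I$ and $\kappa^2b\,\mathbf I$. Let $c$ be the maximum likelihood estimate, $\sigma=(nb)^{-1/2}$ and $\gamma(r)=e^{-r^2/2}$. Then (G1) and (G2) hold, and Chebyshev's inequality gives (G3) with $\tau(K)=m\kappa^2/K^2$, for every $n$. The cumulant function may be modified outside the range of $h_t$, so Poisson counts with bounded log-intensities are included.

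### B. A necessary and sufficient condition

Expectations are taken over the model and the algorithm. Our main result is the following (the proof is in Appendix A).

**Proposition 1.** *For every model, every $t$, every $\varphi$ and every sequence of schemes such that $\rho\to0$,*
$$\lim_{N\to\infty}\ \sup_{g_0,\dots,g_t\in\mathcal G}\ {\rm E}\big(\widehat\Theta_t-\Theta_t\big)^2=0. \tag{2}$$

No continuity, moment or mixing condition is needed. The state may be infinite-dimensional and the law of $h_t(x_t)$ may be singular. The algorithm only simulates the dynamics and evaluates the weights.

The converse holds whenever the observation leaves something to be estimated (Appendix B).

**Proposition 2.** *Suppose that under $f_t(\cdot|x')$, for every $x'$, $h_t(x)$ has no atoms and ${\rm var}(\varphi(x)\mid h_t(x))\ge v_0>0$. Fix $g_0,\dots,g_{t-1}$ and let $y_t=h_t(x_t)+\sigma v$ with $v\sim\mathcal N(0,\mathbf I)$. Then for every $N$ and every scheme,*
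$$\liminf_{\sigma\to0}\ {\rm E}\big(\widehat\Theta_t-\Theta_t\big)^2\ge v_0\,\rho/2. \tag{3}$$
*For the classical SIR algorithm the lower limit is at least $v_0$, before or after resampling, and for any resampling rule with expected offspring numbers proportional to the weights.*

So if $\mathcal G$ contains the isotropic Gaussian likelihoods, **(2) holds for all models if and only if $\rho\to0$**. By (1), the three algorithms behave very differently.

| Algorithm | Condition for (2) | Draws per time step |
|---|---|---|
| Classical SIR | never holds | any number |
| SR | $k\to\infty$ | at most $N(k+1)$ |
| NSSR | $k/N\to1$ | $\sim N^2$ |

In particular SR needs only slightly more than linear cost, whereas its parallel version asymptotically costs as much as independent resampling.

### C. Accuracy vs. computational cost

We now quantify the role of $k$ over an infinite horizon. We use the standard mixing condition, which bears on the dynamics only:

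**(M)** $f_t=f$, $h_t=h$, $\lambda$ is a probability, and $p(x_0)$ and $f$ take values in $[\epsilon,1/\epsilon]$ for some $\epsilon>0$.

**Proposition 3.** *Under* (M) *there is a sequence $b_N\to0$, which does not depend on the scheme, such that*
$$\sup_{t\ge0}\ \sup_{g_0,\dots,g_t\in\mathcal G}\ {\rm E}\big(\widehat\Theta_t-\Theta_t\big)^2\le18\,\epsilon^{-8}\rho+b_N. \tag{4}$$

When Proposition 2 also applies, the worst-case error of SR lies between $v_0/(2k+2)$ and $36\epsilon^{-8}/k+b_N$. So $k$ plays the role of an effective sample size which the observations cannot reduce. We claim no rate for $b_N$ in this generality, but smoothness provides one.

**Proposition 4.** *Assume* (M) *with $x=(z,u)\in[0,1]^m\times\mathsf U$, $h(x)=z$ and $\lambda={\rm Leb}\otimes\lambda_{\mathsf U}$. Let $p(x_0)$, $f$ and $\varphi$ be Lipschitz in the $z$-components of their arguments, uniformly in the $u$-components. If $y_t=z_t+\sigma v_t$ with $v_t\sim\mathcal N(0,\mathbf I)$, then for a constant $C$ independent of $N$ and of the scheme,*
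$$\sup_{t\ge0}\ \sup_{\sigma>0}\ {\rm E}\big(\widehat\Theta_t-\Theta_t\big)^2\le C\big(\rho+N^{-2/m}\big). \tag{5}$$

Both results are proved in Appendix C. They answer the question, raised in [11], of whether $N^2$ draws are necessary. They are not necessary for uniform consistency. By (3), order $N^2$ draws are necessary for a worst-case error $O(1/N)$, and by (5) they are sufficient when $m\le2$. When $m>2$, the choice $k\approx N^{2/m}$ already attains the best order in (5).

## III. Examples

### A. Range-bearing tracking

The model simulated in [11] has Gaussian transitions and a range-bearing observation function. The two noise standard deviations vary in a fixed ratio, so the noise is isotropic after rescaling $h$. Proposition 1 therefore applies.

Given the previous state and the new position, each velocity coordinate is Gaussian with variance $5/2$. Its cosine then has conditional variance at least $\frac12(1-e^{-5/2})^2>0.4$, so Proposition 2 applies with $v_0=0.4$ for $t\ge1$. For this moment, the worst-case error of SIR is at least $0.4$ for any budget, while that of SR tends to zero if and only if $k\to\infty$.

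### B. Role of the assumptions

Let $x_0$ be uniform on $[0,1]^2$ and let $\varphi$ be the second coordinate.

The transition density cannot be dropped. Take $h_0=0$ and $x_1=x_0$, and observe the first coordinate at time $1$. All supports then coincide, and the error tends to $1/12$ as $\sigma\to0$, for every $N$ and every scheme.

The bound $\kappa$ cannot be dropped either. Observe both coordinates of $x_0$ with Gaussian noise, and let only the first variance tend to zero. In the limit the selection ignores the second measurement, and the bias does not vanish with $N$.

## IV. Conclusion

We have shown that one number, the overlap of the supports, decides whether a copy-or-redraw scheme withstands arbitrarily informative observations. Semi-independent resampling does so in every model with transition densities as soon as $k\to\infty$, and the classical SIR algorithm does not, whatever its budget. The results hold for a fixed dimension $m$ of the observed quantity and do not remove the curse of dimensionality in $m$.

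## Appendix A. Proof of Proposition 1

We drop time indices when possible and write $\|\mu-\nu\|=\sup_C|\mu(C)-\nu(C)|$. We abbreviate $L_y(h(x))$ to $L(x)$, and $L(\mathcal A)$ is the sum of $L$ over a finite family $\mathcal A$ of points. For a law $\mu$ and a support $\xi$, let
$$\mu^y(\varphi)=\frac{\mu(L\varphi)}{\mu(L)},\qquad F(\xi)=\frac{\sum_jL(\xi_j)\varphi(\xi_j)}{\sum_jL(\xi_j)}.$$
We say that $y$ is *generated from* $\mu$ if $x\sim\mu$ and $y\sim g(\cdot|x)$, and we then put $z=h(x)$.

Given $y$ and the previous particles, all new particles have the same law $\tilde q$, and $\tilde q(\varphi)={\rm E}F(\xi)$. Finally $\mathcal F_t$ is generated by the observations and the algorithm up to time $t$. Given $\mathcal F_t$, the state $x_t$ has law $\pi_t$.

**Lemma 1.** *Given $y$ and the previous particles, ${\rm E}(\widehat\pi(\varphi)-\tilde q(\varphi))^2\le\rho$.*

*Proof.* Let $F=\sum_{J\subset\{1,\dots,N\}}F_J$ be the Hoeffding decomposition [20] of $F$ in the independent variables $\xi_j$. Given the labels, if supports $i\ne i'$ share exactly the columns $J_{ii'}$, then
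$${\rm cov}(\varphi(x^i),\varphi(x^{i'}))=\sum_{\emptyset\ne J\subset J_{ii'}}{\rm E}F_J^2 .$$
For $j\in J$ we have $N^{-2}\sum_{i\neq i'}\Pr(J\subset J_{ii'})\le N^{-2}\sum_{i\neq i'}\Pr(j\in J_{ii'})=\rho-1/N$. The variance is therefore at most $1/N+(\rho-1/N){\rm var}F\le\rho$. ∎

Let $B$ and $\bar B$ denote open and closed balls. Call a convex Borel set $S$ a *body* of radius $r$ if $B(c,r)\subset S\subset\bar B(c,\kappa r)$ for some $c$, and call $B(c,r/2)$ its *core*.

**Lemma 2.** *Let $\mu,\nu$ be finite measures on $\mathbb R^m$ and let $\theta>0$. Let $U$ be the union of the cores of all bodies such that $\nu(S)>\theta\mu(S)$. Then $\mu(U)\le(4\kappa+3)^m\nu(\mathbb R^m)/\theta$.*

*Proof.* Cover a compact subset of the open set $U$ by finitely many of these cores, and go through them by decreasing radius. Keep a body if its core contains a point $z_i$ outside all the bodies kept earlier. The kept bodies $S_i$, with radii $r_i$, cover the compact set.

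Consider those which contain a given point, taken as the origin, and put $u_i=z_i/r_i$. Then $|u_i|\le\kappa+1/2$. If $i<j$, then $S_i$ contains $0$ and $B(z_i,r_i/2)$, so by convexity it contains $B(r_ju_i,r_j/2)$. Since $z_j=r_ju_j\notin S_i$, we get $|u_i-u_j|\ge1/2$. Comparing volumes, there are at most $(4\kappa+3)^m$ such bodies.

Thus $\sum_i\mu(S_i)\le\theta^{-1}\sum_i\nu(S_i)\le(4\kappa+3)^m\nu(\mathbb R^m)/\theta$, and inner regularity concludes. ∎

Define
$$\omega(\delta)=\inf_{K>0}\Big\{\tau(K)+\Big((4\kappa+3)^m+\frac{12}{\gamma(2\kappa K)}\Big)\sqrt\delta\Big\}.$$
This function is concave, nondecreasing and subadditive, it tends to $0$ with $\delta$, and $\omega(\delta)\ge\min(\delta,1)$. The next lemma says that a small group of candidates cannot capture the weight, however sharp the likelihood is.

**Lemma 3.** *Let $y$ be generated from $\mu$ with $g\in\mathcal G$, and let $\bar\xi_1,\dots,\bar\xi_n$ be i.i.d. from $\mu$. Let $\mathcal A$ be a random finite family of points such that $(\bar\xi,\mathcal A)$ is independent of $(x,y)$. Then*
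$${\rm E}\min\big(1,L(\mathcal A)/L(\bar\xi)\big)\le\omega({\rm E}|\mathcal A|/n).$$

*Proof.* Map all points and measures to $\mathbb R^m$ by $h$. Let $\mu_n$ be the empirical measure of $\bar\xi$, let $\nu$ give mass $1/n$ to each point of $\mathcal A$, and put $\delta={\rm E}|\mathcal A|/n$. Fix $K,\theta>0$ and let $\ell_K=\gamma(2\kappa K)$.

By (G1) and (G2), for $0<\ell<\ell_K$ the set $S_\ell=\{L_y>\ell\}$ is a body with centre $c$ and radius $\kappa^{-1}\sigma\sup\{r:\gamma(r)>\ell\}\ge2K\sigma$. Its core contains $z$ if $|z-c|<K\sigma$. Since $z\sim\mu$ is independent of $\nu$, Lemma 2 and (G3) show that
$$\nu(S_\ell)\le\theta\mu(S_\ell)\quad\text{for all }\ell<\ell_K, \tag{6}$$
except with probability at most $\tau(K)+(4\kappa+3)^m\delta/\theta$.

Now condition on $y$. For $i\ge0$, let $T_i$ be the intersection of those of the nested sets $S_\ell$ for which $n\mu(S_\ell)\ge2^i/\theta$, if there are any. Then $n\mu(T_i)\ge2^i/\theta$, and Chebyshev's inequality gives $\Pr(\mu_n(T_i)<\mu(T_i)/2)\le4\theta2^{-i}$. Hence, except with probability at most $8\theta$,
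$$\mu_n(S_\ell)\ge\mu(S_\ell)/4\quad\text{whenever }n\mu(S_\ell)\ge1/\theta. \tag{7}$$

Suppose that (6) and (7) hold. If $\nu(S_\ell)>0$, then $\nu(S_\ell)\ge1/n$, so $n\mu(S_\ell)\ge1/\theta$ by (6). Therefore $\nu(S_\ell)\le4\theta\mu_n(S_\ell)$ for all $\ell<\ell_K$. Integrating over $\ell$ and using $L_y\le1$,
$$\ell_K\,\nu(L_y)\le\nu(\min(L_y,\ell_K))\le4\theta\mu_n(L_y).$$
The expectation is thus at most $\tau(K)+(4\kappa+3)^m\delta/\theta+12\theta/\ell_K$. Take $\theta=\sqrt\delta$. ∎

Let $n=N$, and suppose that a support $\xi$ is obtained from $\bar\xi$ by replacing $D$ points, independently of $(x,y)$. Let $\mathcal A$ consist of the removed and the added points. Since $\sum_jL(\xi_j)(\varphi(\xi_j)-F(\xi))=0$, we have $|F(\bar\xi)-F(\xi)|\le2L(\mathcal A)/L(\bar\xi)$. Lemma 3 gives
$${\rm E}|F(\xi)-F(\bar\xi)|\le2\omega(2{\rm E}D/N). \tag{8}$$

**Lemma 4.** *Let $y$ be generated from $\mu$, and let $\bar\xi$ be an independent i.i.d. $N$-sample from $\mu$. Then*
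$$\beta_N(\mu,\varphi):=\sup_{g\in\mathcal G}{\rm E}\big|{\rm E}[F(\bar\xi)|y]-\mu^y(\varphi)\big|\to0 .$$

*Proof.* Both terms are unchanged if $\varphi$ is replaced by $\psi\circ h$, where $\psi(z)={\rm E}_\mu[\varphi\mid h=z]$. Let $\mu_h$ be the law of $z$. By Lusin's theorem, we can make $\psi$ uniformly continuous, and still bounded by $1$, by changing it on a set of arbitrarily small $\mu_h$-measure $\delta$. This changes the second term by at most $2\delta$ in mean. It changes the first by at most $2\omega(\delta)$ in mean, by Lemma 3 applied to the sample points in that set. We may therefore assume that $\psi$ is uniformly continuous.

Fix $\delta\le1/2$. Choose $s>0$ such that $|\psi(z')-\psi(z'')|\le\delta$ when $|z'-z''|\le s$. Choose $K,R$ with $\tau(K)\le\delta$ and $\Pr(|z|>R)\le\delta$. The event $G=\{|z|\le R,\ |z-c|<K\sigma\}$ has probability at least $1-2\delta$. Fix $A\ge1$, put $s'=s/(2\kappa A)$, and choose $\sigma_0>0$ with $K\sigma_0\le s'$ and $s/(A\sigma_0)\ge r_0$.

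*Wide likelihoods.* On $G\cap\{\sigma>\sigma_0\}$, (G2) gives $\mu(L)\ge\ell_0:=\frac12\gamma(\kappa(K+2R/\sigma_0))$. With $\mu_N$ the empirical measure of $\bar\xi$,
$$|F(\bar\xi)-\mu^y(\varphi)|\le\frac{|(\mu_N-\mu)(L\varphi)|+|(\mu_N-\mu)(L)|}{\mu(L)},$$
so this case contributes at most $2/(\ell_0\sqrt N)$.

*Sharp likelihoods.* On $\{\sigma\le\sigma_0\}$ we compare both terms with $\psi(c)$. Since $\mu^y(\varphi)={\rm E}[\psi(z)|y]$, the second term contributes at most ${\rm E}[1_{\sigma\le\sigma_0}|\psi(z)-\psi(c)|]\le3\delta$.

For the first term, $|F(\bar\xi)-\psi(c)|\le\delta+2W$, where $W$ is the normalized weight of the sample points whose image is farther than $s$ from $c$. Each of them has $L\le\gamma(s/\sigma)$. Let $M$ be the number of sample points with image in $\bar B(z,s')$. On $G$, each of these has $L\ge\gamma(s/(A\sigma))\ge A^\alpha\gamma(s/\sigma)$. Hence
$$W\le\min(1,NA^{-\alpha}/M)\le\frac{1+2NA^{-\alpha}}{M+1}.$$
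As $M$ is binomial given $z$, we have ${\rm E}[(M+1)^{-1}|z]\le1/(N\mu_h(\bar B(z,s')))$. The ball $\bar B(0,R)$ is covered by at most $(1+4R/s')^m$ balls of radius $s'/2$, and each contributes at most $1$ to ${\rm E}[1_{|z|\le R}/\mu_h(\bar B(z,s'))]$.

Adding $4\delta$ for the complement of $G$, we obtain
$$\limsup_N\beta_N\le8\delta+4A^{-\alpha}(1+8\kappa AR/s)^m.$$
Let $A\to\infty$, using $\alpha>m$, and then $\delta\to0$. ∎

We now turn to the dynamics. A *$\delta$-partition* for $f$ is a finite measurable partition $C_0,\dots,C_r$ of the state space such that $\|f(\cdot|x)-f(\cdot|x')\|\le\delta$ whenever $x,x'$ lie in the same $C_a$ with $a\ge1$. Because $L^1(\lambda)$ is separable, for any probability $P$ there is a $\delta$-partition with $P(C_0)\le\delta$. Write $\nu f=\int f(\cdot|x)\nu(dx)$.

**Lemma 5.** *Fix $f,h,\varphi$ and a $\delta$-partition. There is a sequence $e_N\to0$ with the following property. For every $g\in\mathcal G$, every set of $N$ previous particles with empirical measure $\widehat\nu$, and every probability $\nu$, if $y$ is generated from $\nu f$, then*
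$${\rm E}\big|\tilde q(\varphi)-(\nu f)^y(\varphi)\big|\le20\,\omega(\Delta)+e_N,$$
*where $\Delta=\delta+\nu(C_0)+\sum_{a\ge1}|\widehat\nu(C_a)-\nu(C_a)|$.*

*Proof.* We may assume $\Delta\le1$. Fix points $x_{(a)}\in C_a$ (arbitrary if $C_a$ is empty), and a finite set of probability vectors which is $\delta$-dense for the $\ell^1$ norm. Choose $p$ in this set with $\sum_a|p_a-\nu(C_a)|\le\delta$, and put $\mu=\sum_ap_af(\cdot|x_{(a)})$. Then $\|\mu-\nu f\|\le2\Delta$, and $\mu$ belongs to a fixed finite family.

Generate an i.i.d. $N$-sample $\bar\xi$ from $\mu$ by first drawing $N$ component indices from $p$. For each $a\ge1$, pair as many occurrences of $a$ as possible with distinct previous particles in $C_a$, and couple the two draws of each pair maximally. This produces a support $\xi$ with the correct law, which differs from $\bar\xi$, up to order, in $D$ points. The expected $\ell^1$ error of the frequencies of $1,\dots,r$ is at most $\sqrt{r/N}$, so
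$${\rm E}D/N\le p_0+\sum_{a\ge1}|p_a-\widehat\nu(C_a)|+\sqrt{r/N}+\delta\le2\Delta+\sqrt{r/N}.$$
If $y$ is generated from $\mu$, then (8) and Lemma 4 give
$${\rm E}|\tilde q(\varphi)-\mu^y(\varphi)|\le8\omega(\Delta)+4\omega(\sqrt{r/N})+\beta_N(\mu,\varphi).$$

Generating $y$ from $\eta=\nu f$ instead adds at most $2\|\mu-\eta\|$. Moreover, with $g_y=g(y|\cdot)$,
$$\eta(g_y)\big(\eta^y(\varphi)-\mu^y(\varphi)\big)=(\eta-\mu)\big(g_y(\varphi-\mu^y(\varphi))\big).$$
Integrating the absolute value over $y$ gives ${\rm E}|\eta^y(\varphi)-\mu^y(\varphi)|\le4\|\mu-\eta\|$. These two corrections total at most $12\Delta\le12\omega(\Delta)$. Take $e_N=4\omega(\sqrt{r/N})+\max_p\beta_N(\mu,\varphi)$. ∎

We can now prove (2) by induction on $t$, for all $\varphi$ at once. As the error is bounded, it suffices to treat its first absolute moment. The case $t=0$ follows from Lemmas 1 and 4.

For $t\ge1$, take a $\delta$-partition for $f_t$ with $\Pr(x_{t-1}\in C_0)\le\delta$. It does not depend on the likelihoods. Apply Lemma 5 given $\mathcal F_{t-1}$, with $\nu=\pi_{t-1}$. By Lemma 1 and the concavity of $\omega$,
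$${\rm E}|\widehat\Theta_t-\Theta_t|\le\sqrt\rho+e_N+20\,\omega\Big(2\delta+\sum_{a\ge1}{\rm E}|\widehat\pi_{t-1}(C_a)-\pi_{t-1}(C_a)|\Big).$$
By the induction hypothesis, the sum tends to $0$ uniformly over $\mathcal G$. Let $N\to\infty$ and then $\delta\to0$. ∎

## Appendix B. Proof of Proposition 2

Condition on the observations, the previous particles, the labels, the values of $h_t$ at all candidates and the selected indices. Then $\Theta_t$ is fixed, and distinct candidates are independent, with ${\rm var}\,\varphi\ge v_0$. Hence
$${\rm E}(\widehat\Theta_t-\Theta_t)^2\ge v_0\Pr(\text{supports }I\text{ and }I'\text{ select the same candidate}).$$

Let $z=h_t(x_t)$. Up to a constant, a candidate with image $z'$ has log-weight $-|z-z'|^2/(2\sigma^2)+\langle v,z'\rangle/\sigma$. Rank the candidates lexicographically by $(-|z-z'|,\langle v,z'\rangle)$. Almost surely there are no ties, and as $\sigma\to0$ each support selects its best candidate with probability tending to $1$.

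Fix $z$, $v$ and the previous particles. Let $p_j$ be the probability that candidate $j$ of a support is the best in the union of that support and an independent copy of it. By symmetry $\sum_jp_j=1/2$.

Supports $I$ and $I'$ share candidate $j$ with probability $\rho$. Given any labels for which they do, this candidate is the best of their union with probability at least $p_j$, since it has fewer competitors. These events are disjoint for different $j$, which proves (3).

For SIR, the weight of the best candidate tends to $1$. Both estimates then converge in probability to $\varphi$ at that candidate, whose conditional variance is at least $v_0$. ∎

## Appendix C. Proofs of Propositions 3 and 4

Let $\bar\pi_t=(\widehat\pi_{t-1}f)^{y_t}$, with $\bar\pi_0=\pi_0$, and let $B_t=\tilde q_t-\bar\pi_t$ be the one-step bias. "Uniformly" refers to $t$, the likelihoods and the scheme. Under (M), the law of $y_t$ given $\mathcal F_{t-1}$ is at most $\epsilon^{-1}$ times the law generated from $\lambda$. It is also at most $\epsilon^{-2}$ times the law generated from $\widehat\pi_{t-1}f$.

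### A. The particles avoid small sets

Each candidate in a support can be generated by drawing from $\lambda$ with probability $\epsilon$, and from a residual law otherwise. At least $\epsilon N/2$ candidates come from $\lambda$, except with probability at most $4/(\epsilon N)$. Condition on which ones do, and apply Lemma 3 with $\mu=\lambda$ and $\mathcal A$ the candidates lying in a set $C$. Since ${\rm E}|\mathcal A|\le N\lambda(C)/\epsilon$, Jensen's inequality gives
$${\rm E}\,\widehat\pi_t(C)={\rm E}\,\tilde q_t(C)\le\epsilon^{-1}\big[\omega(2\lambda(C)/\epsilon^2)+4/(\epsilon N)\big]. \tag{9}$$

### B. The bias vanishes uniformly

Take a $\delta$-partition with $\lambda(C_0)\le\delta$. For $t\geq1$, Lemma 5 with $\nu=\widehat\nu=\widehat\pi_{t-1}$ gives
$${\rm E}|B_t(\varphi)|\le\epsilon^{-2}\big[20\,\omega(\delta+{\rm E}\widehat\pi_{t-1}(C_0))+e_N\big].$$
For $t=0$ we use Lemma 4. By (9), letting $N\to\infty$ and then $\delta\to0$, we find that ${\rm E}|B_t(\varphi)|\to0$ uniformly, for each fixed $\varphi$.

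The density $B_tf=\int f(\cdot|x)B_t(dx)$ satisfies
$$\lambda(|B_tf|)\le\sum_{a\ge0}|B_t(C_a)|+4\delta+2\tilde q_t(C_0).$$
Hence ${\rm E}\lambda(|B_tf|)\to0$ uniformly as well.

### C. Propagation of the errors

Let $\Phi_{s,t}(\nu)$ be the exact filter at time $t$ started from $\nu$ at time $s$. As in [19],
$$\widehat\Theta_t-\Theta_t=\sum_{s=0}^t\big[\Phi_{s,t}(\widehat\pi_s)-\Phi_{s,t}(\bar\pi_s)\big](\varphi).$$
The term $s=t$ is $(\widehat\pi_t-\tilde q_t)(\varphi)+B_t(\varphi)$.

For $s<t$, let $\Lambda(dx)$ be the probability proportional to $p(y_{s+1:t}|x_{s+1}=x)\lambda(dx)$, and let $P(x)={\rm E}[\varphi(x_t)|x_{s+1}=x,y_{s+1:t}]$. Then
$$\Phi_{s,t}(\nu)(\varphi)=\Lambda(P\cdot\nu f)/\Lambda(\nu f).$$
By (M), the function $p(y_{s+2:t}|x_{s+1}=\cdot)$ varies by a factor at most $\epsilon^{-2}$, so $\Lambda\le\epsilon^{-2}\lambda^{y_{s+1}}$. Also, each transition of the chain conditioned on the observations dominates $\epsilon^2$ times a probability which does not depend on the starting point. The oscillation of $P$ is therefore at most $2\vartheta^{t-s-1}$, where $\vartheta=1-\epsilon^2$.

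Put
$$\phi_s(x)=\int f(x'|x)\big[P(x')-\Phi_{s,t}(\bar\pi_s)(\varphi)\big]\Lambda(dx').$$
Then $\bar\pi_s(\phi_s)=0$ and $|\phi_s|\le2\epsilon^{-1}\vartheta^{t-s-1}$, and term $s$ is bounded in absolute value by
$$\epsilon^{-1}|(\widehat\pi_s-\tilde q_s)(\phi_s)|+\epsilon^{-1}|B_s(\phi_s)|.$$
The function $\phi_s$ depends only on the observations and on the particles before time $s$, so Lemma 1 applies to it. Summing over $s$,
$$\|\widehat\Theta_t-\Theta_t\|_2\le3\epsilon^{-4}\sqrt\rho+\|B_t(\varphi)\|_2+\epsilon^{-1}\sum_{s<t}\|B_s(\phi_s)\|_2. \tag{10}$$

Finally, $|B_s(\phi_s)|\le2\vartheta^{t-s-1}\Lambda(|B_sf|)$ and $|B_sf|\le1/\epsilon$. Since $B_s$ is $\mathcal F_s$-measurable,
$${\rm E}\big[\Lambda(|B_sf|)^2\big]\le\epsilon^{-3}{\rm E}\lambda^{y_{s+1}}(|B_sf|)\le\epsilon^{-4}{\rm E}\lambda(|B_sf|).$$
The last two terms of (10) thus tend to $0$ uniformly, which proves Proposition 3. ∎

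### D. The Lipschitz case

The functions $\vartheta^{-(t-s-1)}\phi_s$ are now uniformly bounded and uniformly Lipschitz in $z$. Fix the previous particles and the observation $y$, with noise $v$. Write $\lesssim$ for an inequality up to a factor $C(1+|v|)^C$. By (10) and $\rho\ge1/N$, it suffices to show that for every such function $\phi$,
$$|\tilde q(\phi)-\bar\pi(\phi)|\lesssim N^{-1/2}+N^{-1/m}. \tag{11}$$

Let $q_j$ be the law of $\xi_j$ and let $\bar q=N^{-1}\sum_jq_j$, so that $\bar\pi=\bar q^y$. Put $L_j=L(\xi_j)$, $S=\sum_jL_j$ and $S_{-j}=S-L_j$. The function $\psi(z)={\rm E}_{\bar q}[\phi\mid z]$ is bounded and Lipschitz.

*Reduction to $\psi$.* We have
$$\tilde q(dx)=\sum_jq_j(dx)\,{\rm E}\frac{L(x)}{L(x)+S_{-j}}\ \ge\ q^-(dx):=N\bar q(dx)\,{\rm E}\frac{L(x)}{L(x)+S}.$$
Both $q^-$ and $\bar\pi$ integrate $\phi-\psi$ to zero, since their densities with respect to $\bar q$ depend only on $z$. With $L_j'$ an independent copy of $L_j$, the mass of $\tilde q-q^-$ is at most
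$$\sum_j{\rm E}\Big[\frac{L_j'}{L_j'+S_{-j}}\cdot\frac{L_j}{L_j+S_{-j}}\Big].$$
Replace $q_j$ by $\lambda$ in both factors, at a cost $\epsilon^{-2}$. Each other candidate is, with probability $\epsilon/2$ in each case, a draw from $\lambda$ which we assign to the first or to the second denominator. Keep only these draws, whose numbers we call $n_1$ and $n_2$. By exchangeability, each summand is at most
$$\epsilon^{-2}{\rm E}\frac1{(n_1+1)(n_2+1)}\le\frac4{\epsilon^4N(N+1)}.$$
So $\phi-\psi$ contributes $O(1/N)$. It remains to bound ${\rm E}|Z|$, where $Z=S^{-1}\sum_jL_j\chi(\xi_j)$ and $\chi=\psi-\bar\pi(\psi)$.

*Bounds on the weights.* Let $z_*$ be the projection of $y$ on the cube, let $d(z)=|z-z_*|$, and normalize $L$ so that it equals $1$ at $z_*$. Since $|y-z_*|\le\sigma|v|$, on the cube
$$e^{-d^2/(2\sigma^2)-d|v|/\sigma}\le L\le e^{-d^2/(2\sigma^2)}.$$
Put $w=\min(\sigma,1)$ and $n=Nw^m$. Integrating the lower bound over $\{d\le w/(1+|v|)\}$ gives ${\rm E}S\gtrsim n$. The upper bound gives $\bar q(d^pL)\lesssim w^{m+p}$ for $p=0,1,2$. Hence $\bar\pi(d)\lesssim w$ and $|\chi|\lesssim d+w$.

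Let $d_j=d(h(\xi_j))$ and $d_*=\min_jd_j$. Since $\Pr(d_*>r)\le e^{-Nr^m/C}$, we have ${\rm E}d_*^2\lesssim N^{-2/m}$. If $d_j\ge2(d_*+\sigma|v|)$, then $L_j/S\le e^{-d_j^2/(4\sigma^2)}$. By Jensen's inequality, for $\sigma\le1$,
$${\rm E}Z^2\lesssim N^{-2/m}+(1+n)w^2, \tag{12}$$
and this is trivial for $\sigma>1$. If $n\le1$, then $w\le N^{-1/m}$ and (11) follows.

*The case $n>1$.* The sum $\sum_jL_j\chi(\xi_j)$ is centred, with variance $\lesssim nw^2$. So the event $\{S\ge{\rm E}S/2\}$ contributes $\lesssim w/\sqrt n$ to ${\rm E}|Z|$. By Chernoff's bound, its complement has probability at most $e^{-{\rm E}S/8}\lesssim n^{-2}$. By (12) and the Cauchy–Schwarz inequality, the complement also contributes $\lesssim w/\sqrt n$.

As $N^{-1/m}<w\le1$, we have $w/\sqrt n=w^{1-m/2}N^{-1/2}\le\max(N^{-1/2},N^{-1/m})$. This proves (11) and Proposition 4. ∎
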